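# The cross-validation check of monotonicity for quadratic penalized splines when the slope may vanish

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Cone projection; effective degrees of freedom; generalized cross-validation; model selection; monotone regression.

*MSC 2020:* Primary 62G08; secondary 62G10, 62G20.

*Abstract:* Meyer (2012) checks monotonicity by comparing the generalized cross-validation (GCV) scores of constrained and unconstrained penalized splines, and shows that the check is consistent when the slope of the regression function is everywhere positive or somewhere negative. We treat the remaining case, a nondecreasing function whose slope vanishes somewhere. The splines are quadratic, with equally spaced knots, a third-order penalty and a bounded number of candidate penalty parameters. The design density and the third derivative of the regression function are Hölder continuous. The errors are normal, or sufficiently regular with a further limit on the number of knots. For effective bandwidths of the optimal order $n^{-1/7}$, the check accepts such a function with probability tending to one if and only if its first three derivatives vanish at a common point. In the same setting, the check becomes consistent for every such smooth function, monotone or not, if BIC replaces GCV or if the fits are suitably undersmoothed. The earlier limit of $n^{2/7-\eta}$ on the number of knots is relaxed as well.

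## 1. INTRODUCTION AND BACKGROUND

Suppose that responses are observed at points $x_1,\ldots,x_n\in[0,1]$ according to

$$y_i=f(x_i)+\sigma\epsilon_i, \tag{1}$$

with $\sigma>0$ and *iid* errors of mean zero and variance one. We wish to decide whether $f$ is nondecreasing. Meyer (2012) proposed to fit the P-splines of Eilers & Marx (1996) with and without the constraint, over a set of penalty parameters, and to accept monotonicity unless an unconstrained fit has the strictly smallest GCV score.

Theorem 1 of that paper concerns quadratic splines with a third-order penalty. It states that the decision is asymptotically correct if $f'\ge\xi>0$ and there are $O(n^{2/7-\eta})$ knots, and also if $f'<0$ on an interval. The proof of the first statement uses the mean squared error rate $n^{-6/7}$ of Claeskens, Krivobokova, & Opsomer (2009) to show that the two fits coincide. This reasoning cannot cover a constant function, a plateau or a stationary point, where the fits may continue to differ.

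The closest later result has the same gap. Oliva-Aviles, Meyer, & Opsomer (2019) proved consistency of an information criterion for a fixed number of domain means that are either strictly ordered or out of order. They noted that tied means are not covered, and that the criterion then sometimes makes the wrong choice.

Calibrated tests of monotonicity include those of Ghosal, Sen, & van der Vaart (2000), Wang & Meyer (2011), Chetverikov (2019) and Fang & Seo (2021). Wollan & Dykstra (1986) and Cox & Shi (2023) let the critical value depend on the active constraints, as GCV does implicitly, but they work with unpenalized projections. Dette, Kroll, & Volgushev (2026) study monotone rearrangements when the truth is flat. We know of no result on the GCV check for a nondecreasing function whose slope has a zero.

In this paper we give a necessary and sufficient condition for consistency of the check, under assumptions (C1)–(C5) below and at the rate-optimal amount of smoothing. The check is inconsistent exactly when $f$ is nondecreasing, $f'$ has a zero, and $f'$, $f''$ and $f'''$ have no common zero. No structure is imposed on the zero set of $f'$.

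The fits and assumptions are described in the next section. The main theorem is in Section 3, and two modifications that remove the inconsistency are in Section 4. Section 5 gives examples, and the proofs are in the Appendix.

## 2. CONSTRAINED AND UNCONSTRAINED PENALIZED SPLINES

Let $t_j=j/k$, $0\le j\le k$, be the knots. Let $\delta_0,\ldots,\delta_{k+1}$ be the uniform quadratic B-splines, with $\delta_j$ centred at $\tau_j=(j-1/2)/k$, and put $B_{ij}=\delta_j(x_i)$. With $\Delta b_j=b_{j+1}-b_j$, the unconstrained fit minimizes

$$|y-Bb|^2+\lambda k^5\sum_j(\Delta^3b_j)^2. \tag{2}$$

The factor $k^5$ puts $\lambda\ge 0$ on the scale of the integral penalty $\lambda\int(f''')^2$. The spline has slope $k\Delta b_j$ at $t_j$, so the constrained fit minimizes (2) subject to $\Delta b_j\ge0$ for all $j$. A constraint is *active* if it holds with equality at the solution.

Let $H$ be the hat matrix of the unconstrained fit, and let $P$ be the hat matrix obtained by imposing the active constraints as equalities. As in Meyer (2012), the effective degrees of freedom (edf) of the two fits are $\operatorname{tr}H$ and $\operatorname{tr}P$. The first is of order $1/h$, where

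$$h=h(\lambda)=\max\{1/k,\ (\lambda/n)^{1/6}\}$$

is the effective bandwidth. The rate $n^{-6/7}$ corresponds to $h\asymp n^{-1/7}$.

Write $\Lambda_n$ for the set of candidate penalty parameters. The basic assumptions are

(C1) $f\in C^3[0,1]$;

(C2) the design is nonrandom, and there are a continuous density $\rho>0$ on $[0,1]$ and $\eta_0>0$ such that, for large $n$ and every interval $I$ of length at most $1/k$,
$$\Big|\,n^{-1}\#\{i:x_i\in I\}-\int_I\rho\,\Big|\le n^{-\eta_0}/k;$$

(C3) the size of $\Lambda_n$ is bounded, and $h=O(n^{-1/7})$ and $nh^4\to\infty$ uniformly over $\Lambda_n$.

If $k=O(n^{1-\eta})$ for some $\eta>0$, then (C2) holds for the quantiles of $\rho$. By Bernstein's inequality it also holds for almost every *iid* sample from $\rho$. When $f'$ has zeros we further assume

(C4) $f'''$ and $\rho$ are Hölder continuous of some order $\alpha>0$;

(C5) *either* the errors are normal, *or* $k^2\log n=o(n)$ and the errors have a finite fourth moment, an absolutely continuous density with finite Fisher information, and a square-integrable Stein kernel.

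A Stein kernel is a function $K$ with $E\,\epsilon F(\epsilon)=E\,K(\epsilon)F'(\epsilon)$ for smooth test functions $F$. Double-exponential and logistic errors qualify, as do $t$ errors with more than four degrees of freedom.

Let $\mathrm{SSE}_c$ and $\mathrm{SSE}_u$ be the residual sums of squares of the constrained and unconstrained fits, and define

$$d=\operatorname{tr}(H-P),\qquad W=(\mathrm{SSE}_c-\mathrm{SSE}_u)/\sigma^2-2d. \tag{3}$$

Thus $W$ is the difference between the two values of Mallows' criterion. The following proposition is the main step of the paper.

**Proposition 1.** *Assume (C1)–(C5), and let $\lambda=\lambda_n\in\Lambda_n$. Suppose that $f$ is nondecreasing and that, for some $\eta>0$, $f'\le(nh^3)^{-1/2}$ on an interval of length at least $hn^{\eta}$. Then $W\to-\infty$ in probability.*

The usual Pythagorean argument does not give even the sign of $EW$, because the cone projection is taken in a norm that includes the penalty. We show instead that the constraint saves a fixed amount of variance, on average, for each interval of length $h$ in which it is active. The harder part is to show that the squared bias it adds is of smaller order. This is done by comparing the fit with the fit to a translated copy of the noise.

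## 3. CHECK FOR VALIDITY OF MONOTONICITY

The score of a fit is $\mathrm{GCV}=\mathrm{SSE}/(1-\mathrm{edf}/n)^2$. The check *accepts* monotonicity if the smallest constrained score over $\Lambda_n$ is at most the smallest unconstrained score, and *rejects* otherwise. Call a zero $x_0\in[0,1]$ of $f'$ *degenerate* if $f''(x_0)=f'''(x_0)=0$.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) If $f'>0$ on $[0,1]$, the probability of acceptance tends to one.*

*(b) If $f$ is not nondecreasing, the probability of rejection tends to one.*

*Assume in addition (C4), (C5), and that $f$ is nondecreasing.*

*(c) If $f'$ has a degenerate zero, the probability of acceptance tends to one.*

*(d) If $f'$ has a zero but no degenerate zero, and $h\asymp n^{-1/7}$ throughout $\Lambda_n$, the probability of rejection has a positive limit inferior.*

*Hence, under (C1)–(C5) with $h\asymp n^{-1/7}$ throughout $\Lambda_n$, a nondecreasing $f$ is accepted with probability tending to one if and only if $f'$ has either no zero or a degenerate zero.*

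Parts (a) and (b) are the conclusions of Meyer (2012), for equally spaced knots, with the limit on their number raised from $n^{2/7-\eta}$ to $n^{1-\eta}$. They need only two error moments. They rest on uniform convergence of the fitted slope, a familiar kind of result for penalized splines; see Xiao (2019) for uniform rates.

Parts (c) and (d) are the main contribution. The estimated slope has standard deviation of order $(nh^3)^{-1/2}$, which is $h^2$ when $h\asymp n^{-1/7}$. Near a nondegenerate zero, $f'$ stays below this level for a bounded number of bandwidths, and the decision remains random. Near a degenerate zero it does so for a growing number of bandwidths, and the accumulated gain outweighs the fluctuations from all other zeros.

## 4. EXTENSIONS

Meyer (2012) mentions $\mathrm{BIC}=n\log(\mathrm{SSE}/n)+\mathrm{edf}\log n$ as an alternative score. This score removes the failure in Theorem 1(d), and so does undersmoothing.

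**Theorem 2.** *Assume (C1)–(C5), and suppose that either*

*(a) GCV is used, and $h=O(n^{-1/5-\eta})$ throughout $\Lambda_n$ for some $\eta>0$, or*

*(b) BIC is used, and $h\asymp n^{-1/7}$ throughout $\Lambda_n$.*

*Then the probability of acceptance tends to one if $f$ is nondecreasing, and to zero otherwise.*

Condition (a) is compatible with (C3); for example, take $h\asymp n^{-2/9}$.

## 5. EXAMPLES AND DISCUSSION

Take equally spaced design points, normal errors and $h\asymp n^{-1/7}$. The GCV check is consistent for constant functions, for $(2x-1)^5$ and for $(x-1/2)_+^4$. It is inconsistent for $x^2$. It is also inconsistent for the strictly increasing function $1.5(2x-1)^3$, which appears in the estimation experiments of Meyer (2012). The BIC check is consistent in all five cases.

In the finite-dimensional problem of Oliva-Aviles, Meyer, & Opsomer (2019), a flat portion is the difficult case. Here a flat portion involves a growing number of constraints, and this makes the decision reliable.

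Our results concern a fixed $f$ and are not uniform over the monotone cone. We use equally spaced knots, whereas Meyer (2012) states the theorem for a bounded mesh ratio. We have not determined whether the Hölder condition can be dropped, and we have not treated the check for convexity.

## BIBLIOGRAPHY

Bellec, P. C. & Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*, 49, 1864–1903.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*, Oxford University Press, Oxford.

Chetverikov, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory*, 35, 729–776.

Claeskens, G., Krivobokova, T., & Opsomer, J. D. (2009). Asymptotic properties of penalized spline estimators. *Biometrika*, 96, 529–544.

Combes, J. M. & Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 251–270.

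Cox, G. & Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies*, 90, 201–228.

Dette, H., Kroll, M., & Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

DeVore, R. A. (1977). Monotone approximation by splines. *SIAM Journal on Mathematical Analysis*, 8, 891–905.

Eilers, P. H. C. & Marx, B. D. (1996). Flexible smoothing with B-splines and penalties. *Statistical Science*, 11, 89–121.

Fang, Z. & Seo, J. (2021). A projection framework for testing shape restrictions that form convex cones. *Econometrica*, 89, 2439–2458.

Ghosal, S., Sen, A., & van der Vaart, A. W. (2000). Testing monotonicity of regression. *Annals of Statistics*, 28, 1054–1082.

Glaeser, G. (1963). Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13(2), 203–210.

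Ledoux, M., Nourdin, I., & Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 25, 256–306.

Meyer, M. C. (2012). Constrained penalized splines. *Canadian Journal of Statistics*, 40, 190–206.

Meyer, M. & Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28, 1083–1104.

Oliva-Aviles, C., Meyer, M. C., & Opsomer, J. D. (2019). Checking validity of monotone domain mean estimators. *Canadian Journal of Statistics*, 47, 315–331.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

Wang, J. C. & Meyer, M. C. (2011). Testing the monotonicity or convexity of a function using regression splines. *Canadian Journal of Statistics*, 39, 89–107.

Wollan, P. C. & Dykstra, R. L. (1986). Conditional tests with an order restriction as a null hypothesis. In *Advances in Order Restricted Statistical Inference*, Springer, New York.

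Xiao, L. (2019). Asymptotic theory of penalized splines. *Electronic Journal of Statistics*, 13, 747–794.

## APPENDIX

Throughout, (C1)–(C3) hold, $n$ is large, and $\sigma=1$ without loss of generality. We fix a sequence $\lambda\in\Lambda_n$. Because $\Lambda_n$ has bounded size, an event whose probability tends to one along every such sequence holds for all of $\Lambda_n$ simultaneously with probability tending to one. Implicit constants do not depend on $n$ or $\lambda$, and $\kappa>0$ is a sufficiently small constant. Let $\mu_i=f(x_i)$.

### A.1. Rescaling and localization

Put

$$w=kh\ge1,\quad r=(nh)^{1/2},\quad u=rb,\quad X=B/r,\quad \partial=w\Delta,\quad A(s)=rhf'(hs).$$

By (C3), $rh^3\lesssim1$. The penalty in (2) equals $J(u,u)$, where

$$J(u,v)=\theta w^{-1}\sum_j\partial^3u_j\,\partial^3v_j,\qquad \theta=\lambda/(nh^6)\le1,$$

and $\theta=1$ if $w>1$. Define $\langle u,v\rangle=(Xu)^tXv+J(u,v)$, with norm $\|\cdot\|$.

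The matrix $wX^tX$ is a sum of $3\times3$ blocks $\Gamma_j$, one for each knot interval. By (C2), $\Gamma_j=\rho(t_j)\Gamma+o(1)$ uniformly in $j$, for a fixed positive definite $\Gamma$. Under (C4) the error is $O(n^{-\kappa})$. Hence

$$|Xu|^2\asymp w^{-1}\sum_j u_j^2,\qquad \|u\|^2\asymp w^{-1}\sum_j\{u_j^2+(\partial^3u_j)^2\}.$$

The unconstrained solution satisfies $\langle\tilde u,v\rangle=y^tXv$ for all $v$. The constrained solution $\hat u$ is the projection of $\tilde u$ onto the nondecreasing sequences. Write

$$g=\hat u-\tilde u,\quad m=Eg,\quad \bar u=E\tilde u,\quad \tilde\zeta=\tilde u-\bar u,\quad \hat\zeta=\hat u-E\hat u.$$

The Kuhn–Tucker conditions give multipliers $\nu_j\ge0$ with

$$\langle g,v\rangle=\sum_j\nu_j\partial v_j\ \text{ for all }v,\qquad \nu_j\partial\hat u_j=0. \tag{4}$$

It follows that, for every $u$,

$$\|g\|^2+\sum_j\nu_j\partial u_j=\langle g,u-\tilde u\rangle. \tag{5}$$

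Also

$$\mathrm{SSE}_c-\mathrm{SSE}_u=|Xg|^2-2(y-X\tilde u)^tXg=|Xg|^2-2J(\tilde u,g). \tag{6}$$

For $\mathcal J\subseteq\{0,\ldots,k\}$, let $V_{\mathcal J}$ be the orthogonal complement of $\{v:\partial v_j=0,\ j\in\mathcal J\}$, with projection $\Pi_{\mathcal J}$. Put $R_{\mathcal J}=X\Pi_{\mathcal J}X^*$, where $X^*$ is the adjoint for $\langle\cdot,\cdot\rangle$. Then

$$e^tR_{\mathcal J}e=\sup_{v\in V_{\mathcal J},\,\|v\|\le1}(e^tXv)^2. \tag{7}$$

When $\mathcal J$ is the active set, $g\in V_{\mathcal J}$ and $R:=R_{\mathcal J}=H-P$. The matrices $H$, $P$ and $R$ are symmetric with eigenvalues in $[0,1]$.

*Cells.* Let $\omega=10\lceil w\rceil$. Divide $\{0,\ldots,k+1\}$ into consecutive *cells* $I_c$, each with between $\omega$ and $2\omega$ indices. The number of cells is of order $1/h$. Omitting undefined differences, set

$$|u|_c^2=\sum_{l=0}^2\max_{j\in I_c}(\partial^lu_j)^2+w^{-1}\sum_{j\in I_c}(\partial^3u_j)^2,$$

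and let $\|u\|_1=\sum_c|u|_c$ and $\|u\|_\infty=\max_c|u|_c$.

On a window of $\ell\ge4$ indices, and for $l=0,1,2$,

$$\max(\Delta^lu_j)^2\lesssim\ell^{-1-2l}\sum u_j^2+\ell^{5-2l}\sum(\Delta^3u_j)^2.$$

To see this, subtract the quadratic through the first three values. Bound the remainder by summing its third differences, and bound the quadratic by equivalence of norms.

Apply this inequality with $\ell\asymp w$, and then with $\ell$ a small multiple of $w$. We obtain, for every $a>0$,

$$\sum_c|u|_c^2\asymp\|u\|^2,\qquad \Big\{\sum_c\max_{I_c}(\partial u_j)^2\Big\}^{1/2}\le a\|u\|+C_a|Xu|. \tag{8}$$

If $w$ is too small for the second choice of window, then $w$ is bounded and the second inequality is immediate. Since both forms are banded,

$$|\langle u,v\rangle|+|J(u,v)|\lesssim\sum_c|u|_c|v|_c. \tag{9}$$

We also note that

$$\partial u_j\ge a>0\text{ on }\ell\text{ consecutive cells}\quad\Longrightarrow\quad|Xu|^2\gtrsim a^2\ell^3. \tag{10}$$

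*Cutoffs.* For a set $\mathcal C$ of cells and $\ell\ge3$, a *cutoff at scale $\ell$* is a sequence $0\le\chi\le1$ with three properties. It equals one on $\mathcal C$ and the adjacent cells, it vanishes more than $\ell$ cells from $\mathcal C$, and $|\partial^l\chi|\lesssim1/\ell$ for $l=1,2,3$. One is obtained by smoothing an indicator. The product rule

$$\partial^l(\chi u)_j=\sum_{i=0}^l\binom li(\partial^i\chi)_{j+l-i}\,(\partial^{l-i}u)_j$$

gives $|\chi u|_c\lesssim|u|_c$ and $\partial^3(\chi u)_j=\chi_{j+3}\partial^3u_j+O(|u|_c/\ell)$ on $I_c$. Moving one factor $\chi$ across the inner product therefore gives

$$\langle u,\chi^2u\rangle\ge\|\chi u\|^2-C\ell^{-1}\sum_{\operatorname{dist}(c,\mathcal C)\le\ell+1}|u|_c^2. \tag{11}$$

*Noise.* Let $z=X^t\epsilon$ and $Z(v)=z^tv=\langle\tilde\zeta,v\rangle$. Let $\xi_c$ be the largest absolute value of a sum of consecutive $z_j$ within $I_c$. Then

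$$|Z(v)|\lesssim\sum_c\xi_c|v|_c,\qquad E\xi_c^2\lesssim1. \tag{12}$$

The first bound is summation by parts. The second is Doob's inequality, since $\operatorname{var}z_j\lesssim1/w$ and the $z_j$ in each residue class modulo three are independent.

The first lemma uses the exponential weights of Combes & Thomas (1973).

**Lemma 1.** *There is $\gamma>0$ with the following properties.*

*(a) If $|\langle u,v\rangle|\le\sum_c\beta_c|v|_c$ for all $v$, with $\beta_c\ge0$, then $|u|_c\lesssim\sum_{c'}e^{-\gamma|c-c'|}\beta_{c'}$.*

*(b) If $u\in V_{\mathcal J}$, then $|u|_c\lesssim\sum_{c'}e^{-\gamma|c-c'|}|u|_{c'}$, where the sum is over cells within four cells of $\mathcal J$. In particular, $\|u\|_1\lesssim M^{1/2}\|u\|$ if $\mathcal J$ meets $M$ cells.*

*Proof.* Choose $j_0\in I_c$ and put $\psi_j=\exp[-\gamma\{1+(j-j_0)^2/w^2\}^{1/2}]$. Then $|\partial^l\psi^{\pm1}|\lesssim\gamma\psi^{\pm1}$ for $l=1,2,3$. The product rule gives $\langle\psi^{-1}v,\psi v\rangle=\{1+O(\gamma)\}\|v\|^2$. Taking $v=\psi u$ and $\gamma$ small,

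$$\|\psi u\|^2\lesssim\langle u,\psi^2u\rangle\lesssim\|\psi u\|\sum_{c'}e^{-\gamma|c-c'|}\beta_{c'}.$$

Since $|u|_c\lesssim\|\psi u\|$, this proves (a).

For (b), let $\chi$ be a cutoff at scale three for the cells meeting $\mathcal J$. Then $\partial(v-\chi v)$ vanishes on $\mathcal J$, so $\langle u,v\rangle=\langle u,\chi v\rangle$. Apply (9), part (a) and the Cauchy–Schwarz inequality. ■

By (12) and Lemma 1(a),

$$|\tilde\zeta|_c\lesssim\sum_{c'}e^{-\gamma|c-c'|}\xi_{c'},\qquad E|\tilde\zeta|_c^2\lesssim1,\qquad d\le\operatorname{tr}H=E\|\tilde\zeta\|^2\lesssim1/h. \tag{13}$$

**Lemma 2.** *If $\mathcal J$ meets $M$ cells, then $\operatorname{tr}R_{\mathcal J}^2\gtrsim M$. Also $\operatorname{var}(\partial\tilde u_j)\gtrsim1$ for every $j$.*

*Proof.* Define $G_j$ by $\langle G_j,v\rangle=\partial v_j$. Choose at least $M/10$ indices $j_i\in\mathcal J$ in cells at least ten apart, and let $v=\sum_ia_iG_{j_i}\in V_{\mathcal J}$. Let $\chi^{(i)}$ be a cutoff at scale three for the cell of $j_i$, and put $\psi_j=\sum_ia_i\chi_j^{(i)}(j-j_i)/w$.

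Then $\langle v,\psi\rangle=\sum a_i^2$ and $\|\psi\|^2\lesssim\sum a_i^2$, so $\sum a_i^2\lesssim\|v\|^2$. Next, $\|v\|^2=\sum_ia_i\partial v_{j_i}$, and (8) with small $a$ gives $\|v\|\lesssim|Xv|$. By the minimax principle, $R_{\mathcal J}$ has at least $M/10$ eigenvalues bounded away from zero. Taking a single index gives $\operatorname{var}(\partial\tilde u_j)=|XG_j|^2\gtrsim1$. ■

### A.2. The mean of the unconstrained fit

Extend $f$ beyond each endpoint by its cubic Taylor polynomial, and put

$$u_j^\circ=r\{f(\tau_j)-f''(\tau_j)/(8k^2)\}.$$

By Taylor's theorem,

$$|\partial u_j^\circ-A(j/w)|\lesssim\sup_{|s-j/w|\le1}|A''(s)|\lesssim1. \tag{14}$$

**Lemma 3.** *With constants depending on $f$ only through $\max|f'''|$,*

$$\|\bar u-u^\circ\|_\infty\lesssim1,\qquad|J(\bar u,v)|\lesssim\|v\|_1,\qquad|X\bar u-\mu|^2\lesssim1/h.$$

*Under (C4), if $e_c$ is the number of cells between $c$ and the nearer end, then*

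$$|\bar u-u^\circ|_c\lesssim n^{-\kappa}+e^{-\gamma e_c},\qquad|J(\bar u,v)|\lesssim n^{-\kappa}\|v\|_1+\|v\|.$$

*Proof.* We have

$$\langle u^\circ-\bar u,v\rangle=(Xu^\circ-\mu)^tXv+J(u^\circ,v). \tag{15}$$

The spline $f^\circ=r^{-1}\sum_ju_j^\circ\delta_j$ equals $f$ when $f$ is quadratic, so in general $f^\circ-f=O(k^{-3})$. The first term in (15) is therefore $O(rk^{-3}w^{-1}\sum|v_j|)=O(\|v\|_1)$. So is the second, because $\partial^3u_j^\circ=O(rh^3)$. The first three claims follow from Lemma 1(a), (9) and $nk^{-6}\lesssim1/h$.

Now assume (C4). The error $f^\circ-f$ for $f(x)=x^3$ is odd and has period $1/k$. Hence in general

$$f^\circ(x)-f(x)=k^{-3}\{f'''(x)\pi(kx)+O(k^{-\alpha})\},$$

for a fixed Lipschitz function $\pi$ of period one and mean zero. The translates of a B-spline sum to one, so $\int\pi(kx)\delta_j(x)\,dx=0$ when the support of $\delta_j$ lies in $[0,1]$. By (C2) and (C4), the coefficient of each such $v_j$ in the first term of (15) is $O(n^{-\kappa}/w)$.

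For the second term, split $v$ by a smooth partition of unity into pieces supported on boundedly many cells. The third differences of a piece that avoids the end cells sum to zero, and $\partial^3u^\circ$ varies by $O(h^\alpha)$ over its support.

Thus both terms of (15) are bounded by a multiple of $\sum_c(n^{-\kappa}+1\{e_c\le C\})|v|_c$. Lemma 1(a) and (9) complete the proof. ■

The first assertion of the next lemma is a form of monotone spline approximation, for which see DeVore (1977). We construct the approximation explicitly because we need its local behaviour.

**Lemma 4.** *If $f$ is nondecreasing, there is a sequence $u^*$ with $p_j:=\partial u_j^*\ge0$ for all $j$ and $\|u^*-u^\circ\|_\infty\lesssim1$.*

*Suppose also that (C4) holds, and let $Q$ be a fixed positive integer power of $\lceil\log n\rceil$. Call $c$ regular if it is more than $Q$ cells from both ends and there is $A_c\ge0$ such that*

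$$|u^*-\bar u|_{c'}\le1/Q,\qquad|\partial\bar u_j-A_c|+|p_j-A_c|\le(1+A_c)/Q \tag{16}$$

*whenever $|c'-c|\le Q$ and $j\in I_{c'}$. Then the number of irregular cells is at most a fixed power of $\log n$.*

*Proof.* We use the elementary bound behind the inequality of Glaeser (1963). If $\phi\ge0$ on $[x-t,x+t]$, then Taylor's theorem gives

$$|\phi'(x)|\le\phi(x)/t+(t/2)\max_{[x-t,x+t]}|\phi''|. \tag{17}$$

Let $C_0=1+\max|f'''|$. Choose a smooth $\Theta$ that is zero on $[0,C_0]$ and one on $[3C_0,\infty)$, with $0\le\Theta'(T)\le1/T$. Put

$$F=f-\Theta(T)f''/(8k^2),\qquad T=k^2f'.$$

On $[\tau_1,\tau_k]$, (17) with $t=1/(2k)$ gives $k|f''|\le2T+C_0/4$. Where $T\le C_0$ we have $F'=f'\ge0$. Elsewhere,

$$k^2F'=T-\Theta f'''/8-\Theta'(T)(kf'')^2/8\ge T(1-1/8-81/128)>0.$$

Set $u_j^*=rF(\tau_j)$ for $1\le j\le k$. This differs from $u_j^\circ$ only if $T\le3C_0$ at $\tau_j$, and then by $O(rk^{-3})$. Set $u_0^*=\min(u_0^\circ,u_1^*)$ and $u_{k+1}^*=\max(u_{k+1}^\circ,u_k^*)$. These changes are also $O(rk^{-3})$, because $\Delta u_j^\circ=rf'(t_j)/k+O(rk^{-3})$. Therefore $\|u^*-u^\circ\|_\infty\lesssim w^3rk^{-3}\lesssim1$.

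For the second assertion, represent a cell by $s=j/w$, where $j$ is its first index. Discard it if $s$ is within $2Q^4$ of an end of $[0,1/h]$, or if both $A(s)\le Q^8$ and $|A''(s)|\ge Q^{-8}$.

By (C4), $[0,1/h]$ splits into $O(Q^{8/\alpha})$ intervals on each of which $A''$ varies by at most $Q^{-8}/2$. If one of them contains a point with $|A''|\ge Q^{-8}$, then $|A''|\ge Q^{-8}/2$ throughout it. Its intersection with $\{0\le A\le Q^8\}$ then consists of at most two intervals of length $O(Q^8)$. So the number of discarded cells is bounded by a power of $Q$.

For a retained cell put $A_c=A(s)$. By (C4), $|A''|\lesssim Q^{-8}(1+A_c)$ within distance $2Q^4$ of $s$. Then (17) with $t=Q^4$ gives $|A'(s)|\lesssim Q^{-4}(1+A_c)$. Hence $|A-A_c|\lesssim Q^{-3}(1+A_c)$ within distance $O(Q)$ of $s$.

Suppose that $u_j^*\ne u_j^\circ$ for some $s'=\tau_j/h$ in this range. Then $A(s')\lesssim w^{-2}$, and so $A_c\lesssim1$. By (17) with $t=Q^4/w$,

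$$w^3|u_j^*-u_j^\circ|\le w|A'(s')|\lesssim Q^{-4}.$$

These bounds, with (14) and Lemma 3, give (16). ■

### A.3. The bias added by the constraint

In this subsection the hypotheses of Proposition 1 hold and the errors are normal. Let $M$ be the number of cells containing an active index, and put

$$N=EM,\qquad N_*=1+N\log^2n,\qquad L=\lceil\log n\rceil^{16},\qquad Q=L^{13}.$$

A 1-Lipschitz function of a standard normal vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$ (Boucheron, Lugosi, & Massart, 2013, Theorem 5.6). The map $\epsilon\mapsto\hat u$ is 1-Lipschitz for $\|\cdot\|$, so each $\hat u_j$ is $O(1)$-Lipschitz. Hence, outside an event whose probability is smaller than every power of $1/n$,

$$\max_c\xi_c+\|\tilde\zeta\|_\infty+\max_j|\hat\zeta_j|\lesssim\log n,\qquad\Big|\sum_{j\in I}z_j\Big|\le L^{1/2}\log n, \tag{18}$$

for every index interval $I$ contained in $2L$ consecutive cells. All variables whose expectations are taken below have second moments bounded by a power of $n$. Exceptional events of this kind therefore contribute $o(1)$, and we ignore them.

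**Lemma 5.** *We have $E(\|g\|^2+\sum_jp_j\nu_j)\lesssim N_*$. For each fixed $C$, the number of cells containing an index with $\partial\bar u_j\le C$ is $O(N_*)$. In particular, $\|m\|^2\lesssim N_*$ and $N_*\gtrsim n^\eta$.*

*Proof.* By (5), (9), (18) and Lemmas 1, 3 and 4,

$$\|g\|^2+\sum_jp_j\nu_j\lesssim\|u^*-\tilde u\|_\infty\|g\|_1\lesssim M^{1/2}\|g\|\log n.$$

The left side is thus $O(M\log^2n)$, which proves the first claim.

Next, $\partial g_j\ge-\partial\tilde u_j$, and $\partial\tilde u_j$ is normal with variance bounded below by Lemma 2. So $\partial\bar u_j\le C$ implies $E(\partial g_j)^2\gtrsim1$, and (8) gives the second claim. By hypothesis, (14) and Lemma 3, there are at least a constant times $n^\eta$ such cells for a suitable $C$. ■

**Lemma 6.** *The number of regular cells with $A_c\ge1/L$ and $\max_{I_c}|\partial m_j|>1/L$ is $O(N_*/L^2)$.*

*Proof.* Let $\mathcal G$ consist of the regular cells with $A_c\ge1/L$ that are more than $2L^{12}$ cells from every $c'$ with $|m|_{c'}>L^7$. The last requirement removes $O(L^{12}\|m\|^2/L^{14})=O(N_*/L^2)$ cells. It therefore suffices to prove

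$$\sum_{c\in\mathcal G}\max_{I_c}(\partial m_j)^2\lesssim N_*/L^4. \tag{19}$$

*Translating the noise.* Fix $0\le l\le\omega$. The fits depend on $\epsilon$ only through $z$. The contribution of knot interval $j$ to $z$ can be written as $w^{-1/2}\Gamma_j^{1/2}Y_j$, with independent standard normal $Y_j\in\mathbb R^3$. Define $Y'_{j+l}=Y_j$, with indices modulo $k$. Use primes for the resulting quantities, which have the same joint law as the unprimed ones.

Let $(T_lu)_j=u_{j+l}$, tapered smoothly to zero within the last five cells. For $v$ vanishing on the first and last ten cells, put $v^{(l)}_j=v_{j-l}$. The penalty is translation invariant, and $\Gamma_{j+l}-\Gamma_j=O(n^{-\kappa})$. The same bound holds for the square roots of these matrices. Hence

$$|\langle T_lu,v\rangle-\langle u,v^{(l)}\rangle|\lesssim n^{-\kappa}\sum_c(|u|_c+|u|_{c+1})|v|_c. \tag{20}$$

As in (12) and (18), we also have $|Z(v)-Z'(v^{(l)})|\lesssim n^{-\kappa}\|v\|_1\log n$. Splitting a general $v$ by a cutoff into an interior part and a part near the ends gives

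$$|\langle\tilde\zeta-T_l\tilde\zeta',v\rangle|\lesssim\log n\sum_c(n^{-\kappa}+1\{e_c\le C\})|v|_c.$$

By Lemma 1(a),

$$|\tilde\zeta-T_l\tilde\zeta'|_c\le1/Q\quad\text{if }e_c\ge Q/2. \tag{21}$$

*Comparing the fits.* Let $v=g-T_lg'$, and let $\chi$ be a cutoff at scale $L^{12}$ for $\mathcal G$. By (4) and (20),

$$\langle v,\chi^2v\rangle=\sum_j(\nu_j-\nu'_{j+l})\{\chi_{j+1}^2\partial v_j+v_j\partial(\chi^2)_j\}+O(n^{-\kappa}\|g'\|\|v\|).$$

An index contributing to this sum lies within $L^{12}+1$ cells of some $c\in\mathcal G$. At such an index, (16) and (21) give

$$\partial v_j=\partial\hat u_j-\partial\hat u'_{j+l}+O\{(1+A_c)/Q\},\qquad\min(p_j,p_{j+l})\ge(1+A_c)/(4L).$$

Also $|v_j|\lesssim L^7$, by (18) and the definition of $\mathcal G$, so $|v_j\partial(\chi^2)_j|\lesssim L^{-5}$. Finally, (4) implies

$$(\nu_j-\nu'_{j+l})(\partial\hat u_j-\partial\hat u'_{j+l})\le0.$$

Together these yield

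$$\langle v,\chi^2v\rangle\le CL^{-4}\sum_jp_j(\nu_j+\nu_j')+Cn^{-\kappa}(\|g\|^2+\|g'\|^2).$$

By (11) and Lemma 5, $E\|\chi v\|^2\lesssim N_*/L^4$. Jensen's inequality then gives $\sum_{c\in\mathcal G}|m-T_lm|_c^2\lesssim N_*/L^4$, uniformly in $l$. Now (19) follows from the identity

$$\partial m_j=\omega^{-1}\sum_{l=0}^{\omega-1}\partial(m-T_lm)_j+(w/\omega)(T_\omega m-m)_j.\qquad■$$

**Lemma 7.** $\|m\|^2=o(N)$.

*Proof.* Group the cells into consecutive *blocks* of between $L$ and $2L$ cells. A block is *exceptional* if it contains an irregular cell or a cell counted in Lemma 6. Any other block is *flat* if $A_c\le L^{-3/4}$ for one of its cells, and *steep* otherwise. Let $\chi$ be a cutoff at scale $L-1$ for the exceptional and flat blocks.

Let $\mathcal S_1$ be the set of cells in exceptional blocks and their neighbours. By Lemmas 4–6, $\#\mathcal S_1\lesssim N_*/L$. Let $\mathcal S_2$ be the set of remaining cells in flat blocks and their neighbours. Within two blocks of a flat block, (16) gives

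$$|\partial\bar u_j|\lesssim L^{-3/4},\qquad|u^*-\bar u|_c\le1/Q. \tag{22}$$

By Lemma 5 there are $O(N_*)$ cells within two blocks of a flat block. Since $\hat\zeta=g-m+\tilde\zeta$, it follows from (13) that

$$E\sum_{c\in\mathcal S_1\cup\mathcal S_2}|\hat\zeta|_c^2\lesssim N_*. \tag{23}$$

Put $v=m+\chi^2(\hat u-u^*-m)=m+\chi^2(\hat\zeta+\bar u-u^*)$. Using $\|m\|^2=E\langle g,m\rangle$, $g=m+\hat\zeta-\tilde\zeta$ and $E\hat\zeta=0$, we find

$$\|m\|^2=E\langle g,v\rangle+\langle m,\chi^2(u^*-\bar u)\rangle-E\langle\hat\zeta,\chi^2\hat\zeta\rangle+EZ(\chi^2\hat\zeta). \tag{24}$$

We bound each of the four terms from above.

*First term.* At an active index, $\partial\hat u_j=0$, so

$$\partial v_j=(1-\chi_{j+1}^2)\partial m_j-\chi_{j+1}^2p_j+(\hat\zeta+\bar u-u^*)_j\,\partial(\chi^2)_j.$$

The middle summand is nonpositive, and the other two vanish outside steep blocks. In a steep block, $|\partial m_j|\le1/L$ and $p_j\ge L^{-3/4}/2$. Hence $\partial v_j\le Cp_jL^{-1/4}\log n$ at every active index. By (4) and Lemma 5, the first term is at most $CN_*L^{-1/4}\log n$.

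*Second term.* By (22) and Lemmas 3 and 4, this is at most

$$C\|m\|(\#\mathcal S_1+Q^{-2}\#\mathcal S_2)^{1/2}\lesssim N_*L^{-1/2}.$$

*Third term.* By (11) and (23), $-E\langle\hat\zeta,\chi^2\hat\zeta\rangle\le CN_*/L$.

*Fourth term.* By (12) and (23), the cells of $\mathcal S_1$ contribute at most $C(N_*\#\mathcal S_1)^{1/2}\lesssim N_*L^{-1/2}$.

Now let $\mathcal B$ be a block of $\mathcal S_2$, with neighbours $\mathcal B_-$ and $\mathcal B_+$. The sequence $E\hat u=\bar u+m$ is nondecreasing. Its increase $\iota_{\mathcal B}$ over $\mathcal B$ is therefore at most the difference between its averages over $\mathcal B_+$ and $\mathcal B_-$. By (22),

$$\iota_{\mathcal B}\lesssim L^{1/4}+L^{-1}\sum_{c\in\mathcal B_-\cup\mathcal B_+}|m|_c.$$

There are $O(N_*/L)$ such blocks, so the Cauchy–Schwarz inequality gives $\sum_{\mathcal B}\iota_{\mathcal B}\lesssim N_*L^{-3/4}$.

Because $\hat u$ is nondecreasing too, the total variation of $\hat\zeta$ over $\mathcal B$ is at most $2\iota_{\mathcal B}+C\log n$. That of $\chi^2\hat\zeta$ is $O(\iota_{\mathcal B}+\log n)$. Summation by parts and (18) bound the contribution of $\mathcal S_2$ by

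$$CL^{1/2}\log n\sum_{\mathcal B}(\iota_{\mathcal B}+\log n)\lesssim N_*L^{-1/4}\log n.$$

Altogether, $\|m\|^2\lesssim N_*L^{-1/4}\log n\lesssim N/\log n$. ■

### A.4. Proofs of the main results

**Lemma 8.** *Under (C5), the total variation distance between the law of $B^t\epsilon$ and its law under normal errors tends to zero.*

*Proof.* For a centred law with smooth density, Theorem 2.2 of Ledoux, Nourdin, & Peccati (2015) bounds the entropy relative to the standard normal law by $\frac12\mathsf S^2\log(1+\mathsf I/\mathsf S^2)$. Here $\mathsf I$ is the relative Fisher information, and $\mathsf S^2$ is the mean squared Hilbert–Schmidt distance between a Stein kernel and the identity. The bound is increasing in both quantities.

Let the columns of $U$ be an orthonormal basis for the column space of $B$. Its rows satisfy $|U_i|^2\lesssim k/n$. A Stein kernel for $U^t\epsilon$ is the conditional expectation of $\sum_iK(\epsilon_i)U_iU_i^t$, so

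$$\mathsf S^2\le\operatorname{var}\{K(\epsilon_1)\}\sum_i|U_i|^4\lesssim k^2/n.$$

The relative score of $U^t\epsilon$ is the conditional expectation of $U^t$ times the relative score of $\epsilon$, so $\mathsf I\lesssim k$.

The same bounds hold for $(1-t)^{1/2}U^t\epsilon+t^{1/2}Y$, with $Y$ an independent standard normal vector, and this has a smooth density. Letting $t\downarrow0$ and using lower semicontinuity shows that the relative entropy of $U^t\epsilon$ is $O(k^2n^{-1}\log n)$. Pinsker's inequality finishes the proof. ■

By (6), $W$, $d$ and $\mathrm{SSE}_c-\mathrm{SSE}_u$ are functions of $B^ty$ for every $\lambda$. Limiting probability statements about them need therefore be proved only for normal errors.

*Proof of Proposition 1.* For a Lipschitz map $F:\mathbb R^n\to\mathbb R^n$ and standard normal $\epsilon$, the variable $\epsilon^tF-\operatorname{div}F$ has mean zero (Stein, 1981). Its variance is $E|F|^2+E\operatorname{tr}\{(\nabla F)^2\}$ (Bellec & Zhang, 2021, Theorem 2.1). As those authors do, we combine this with the Gaussian Poincaré inequality $\operatorname{var}\phi\le E|\nabla\phi|^2$ (Boucheron, Lugosi, & Massart, 2013, Theorem 3.20).

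Off a finite union of hyperplanes, projection onto a polyhedral cone agrees locally with projection onto the span of a face; compare Meyer & Woodroofe (2000). So $\epsilon\mapsto Xg$ is Lipschitz, with Jacobian $-R$ almost everywhere. Let $D=E\operatorname{tr}R^2$. By Lemmas 2 and 5,

$$D\gtrsim N\gtrsim n^\eta/\log^2n.$$

Put $e=X\tilde u-\mu=H\epsilon+X\bar u-\mu$. By (6), $W=W_1-2W_2$, where

$$W_1=|Xg|^2+2e^tXg,\qquad W_2=\epsilon^tXg+\operatorname{tr}R.$$

Then $EW_2=0$ and $\operatorname{var}W_2\lesssim N_*+D$. Stein's identity and the Poincaré inequality, applied to each coordinate, give

$$E\,e^tXg=-E\operatorname{tr}(HR)-J(\bar u,m),\qquad E|Xg|^2\le\|m\|^2+D.$$

Moreover, $\operatorname{tr}(HR)=\operatorname{tr}R^2+\operatorname{tr}(PR)\ge\operatorname{tr}R^2$. Lemmas 1 and 5 give $\|m\|_1\le E\|g\|_1\lesssim N_*$, so Lemma 3 gives $|J(\bar u,m)|\lesssim n^{-\kappa}N_*+N_*^{1/2}=o(N)$. With Lemma 7,

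$$EW\le-D+o(N)=-\{1-o(1)\}D.$$

Next, $\nabla W_1=2PXg-2Re$. By Lemma 3 and (18),

$$|e^tXv|=|Z(v)-J(\tilde u,v)|\lesssim\|v\|_1\log n.$$

Thus (7) and Lemma 1(b) give $|Re|^2\le e^tRe\lesssim M\log^2n$. Hence $\operatorname{var}W_1\lesssim N_*$ and $\operatorname{var}W\lesssim D\log^2n$. By Chebyshev's inequality,

$$\Pr(W>-D/2)\lesssim D^{-1}\log^2n\to0.\qquad■$$

*Proof of Theorem 1.* At a given $\lambda$, the constrained GCV score is at most the unconstrained score if and only if

$$\mathrm{SSE}_c-\mathrm{SSE}_u\le\mathrm{SSE}_u\Big[\Big(1+\frac d{n-\operatorname{tr}H}\Big)^2-1\Big]. \tag{25}$$

The check accepts if (25) holds for all $\lambda\in\Lambda_n$, and rejects if (25) fails for all of them.

By (13) and Lemma 3, $\mathrm{SSE}_u=|\epsilon|^2+O_p(1/h)$, so the right side of (25) is $O_p(1/h)$. Under (C5), $|\epsilon|^2=n+O_p(n^{1/2})$. Since $d\lesssim1/h=o(n^{1/4})$, the right side is then $2d+o_p(1)$, and (25) takes the form

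$$W\le o_p(1). \tag{26}$$

*Parts (a) and (b).* By (13), (14), Lemma 3 and $nh^4\to\infty$,

$$\max_j|\partial\tilde u_j-rhf'(t_j)|=O_p(h^{-1/2})=o_p(rh).$$

If $f'>0$, then with probability tending to one no constraint is active, and the scores are tied.

If $f'<0$ somewhere, then with probability tending to one $\partial g_j\ge-\partial\tilde u_j\gtrsim rh$ on a run of cells of length of order $1/h$. By (10), $|Xg|^2\gtrsim n$. Also $\|g\|\le\|\tilde u\|\le|y|=O_p(n^{1/2})$, so Lemma 3 and (13) give

$$|J(\tilde u,g)|\lesssim(h^{-1/2}+\|\tilde\zeta\|)\|g\|=o_p(n).$$

By (6), $\mathrm{SSE}_c-\mathrm{SSE}_u\gtrsim n$ with probability tending to one, and (25) fails.

*Part (c).* At a degenerate zero, (C4) gives $f'(x)\lesssim|x-x_0|^{2+\alpha}$. By (C3), $(nh^3)^{-1/2}\gtrsim h^2$. So $f'\le(nh^3)^{-1/2}$ on an interval of length at least a constant times $h^{2/(2+\alpha)}$. This exceeds $hn^\eta$ for small $\eta$. Apply Proposition 1 and (26).

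*Part (d).* By Lemma 8 and (26), it suffices to show that the event

$$\mathcal E=\{W\ge1\text{ for all }\lambda\in\Lambda_n\}$$

has probability bounded away from zero under normal errors. We use a two-point change of measure: we find a nearby regression function under which $\mathcal E$ is likely.

The zeros of $f'$ are finite in number, and $f'$ is at least a constant times the squared distance to them. A zero at which $f''\ne0$ must be an endpoint. Let $o_c$ be one plus the distance from $c$ to the nearest cell containing $\lfloor kx\rfloor$ for a zero $x$. Put $\Xi=1+\max_c\xi_c/o_c$. Since $\sum_co_c^{-2}\lesssim1$, (12) and (13) give

$$E\Xi^2\lesssim1,\qquad|\tilde\zeta|_c\lesssim\Xi o_c.$$

Fix a zero $x_0$, and a smooth $\phi$ supported in $[-1,1]$ with $\phi'=-1$ on $[-1/2,1/2]$. For a constant $\ell\ge1$ to be chosen, let

$$\phi_n(x)=(\ell n^{-1/7})^3\,\phi\{(x-x_0)/(\ell n^{-1/7})\}.$$

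Put $S=\ell^{7/2}$ if $f''(x_0)=0$, and $S=\ell^2$ otherwise. Let the data be generated from $f+\phi_n$. Its third derivative is bounded independently of $n$ and $\ell$. The constants below do not depend on $\ell$, provided $n\ge n_0(\ell)$.

Let $u^*$ be the sequence of Lemma 4 for $f$, and let $u^\phi$ be the sequence $u^\circ$ formed from $\phi_n$. The latter is supported on $O(\ell)$ cells, with $|u^\phi|_c\lesssim\ell^3$ and $|\partial u_j^\phi|\lesssim\ell^2$. By Lemmas 3 and 4,

$$|u^*+u^\phi-\tilde u|_c\lesssim\Xi o_c. \tag{27}$$

There is a sequence $u^\dagger$ with $\|u^\dagger\|\lesssim S$ such that $u^*+u^\phi+u^\dagger$ is nondecreasing. If $f''(x_0)=0$, take $u^\dagger=-u^\phi$. Otherwise we may assume by symmetry that $x_0=0$. Outside the first cell, $p_j\gtrsim rh^2\to\infty$ wherever $\partial u^\phi_j\ne0$. So we can take $u^\dagger$ to be $C\ell^2$ times a smooth nondecreasing sequence that has $\partial$-slope one on the first cell and vanishes beyond the second.

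Since $rh^3\asymp1$, there is $a_0>0$ with $\partial\tilde u_j\ge a_0o_c^2-C(\ell^2+\Xi o_c)$ on $I_c$. At an active index, $\partial\tilde u_j=-\partial g_j\le C\|g\|$. Hence every cell containing an active index satisfies

$$o_c\le q:=C(\Xi+\ell+\|g\|^{1/2}).$$

For $t\ge1$, let $\mathcal J_t$ be the set of constraint indices in cells with $o_c\le t$. Lemma 1(b) gives $\sum_co_c|v|_c\lesssim t^{3/2}\|v\|$ for $v\in V_{\mathcal J_t}$. For nonrandom $t$, (7) and (12) then give $\operatorname{tr}R_{\mathcal J_t}=E\,\epsilon^tR_{\mathcal J_t}\epsilon\lesssim t^3$.

The active set lies in $\mathcal J_q$. Using Lemma 3, (27), and (5) with $u=u^*+u^\phi+u^\dagger$, we obtain

$$d\lesssim q^3,\qquad|J(\tilde u,g)|\lesssim\Xi q^{3/2}\|g\|,\qquad\|g\|\lesssim S+\Xi q^{3/2}. \tag{28}$$

By Young's inequality and $\ell^2\le S$, the last bound implies

$$\|g\|\lesssim S+\Xi^4. \tag{29}$$

Choose $C_1$ so that, with probability at least $1/2$, $\Xi\le C_1$ for all $\lambda\in\Lambda_n$. On this event, $\|g\|\lesssim S$, $q\lesssim S^{1/2}$, and $d+|J(\tilde u,g)|\lesssim S^{7/4}$.

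On the same event, $|Xg|\gtrsim S$ when $\ell$ is large. If $f''(x_0)=0$, then $f'(x)\lesssim(x-x_0)^2$. So $\partial g_j\ge-\partial\tilde u_j\gtrsim\ell^2$ on a run of cells near $x_0$ whose length is a small fixed multiple of $\ell$, and (10) applies. In the endpoint case, $\partial g_0\ge-\partial\tilde u_0\gtrsim\ell^2=S$ while $\|g\|\lesssim S$, and (8) with small $a$ applies.

By (6), $W\ge a_1S^2-CS^{7/4}$ for some $a_1>0$. Fix $\ell$ so large that this is at least one. Then $\Pr_{f+\phi_n}(\mathcal E)\ge1/2$. The likelihood ratio of $f+\phi_n$ to $f$ has second moment $\exp\{\sum_i\phi_n(x_i)^2\}\le\exp(C\ell^7)$ under $f$. By the Cauchy–Schwarz inequality,

$${\Pr}_f(\mathcal E)\ge\tfrac14\exp(-C\ell^7).\qquad■$$

*Proof of Theorem 2.* For (a), by Theorem 1(a) and (b) we need only consider a nondecreasing $f$ with $f'(x_0)=0$ for some $x_0$. Then $f'(x)\lesssim|x-x_0|$. So $f'\le(nh^3)^{-1/2}$ on an interval of length at least a constant times $h(nh^5)^{-1/2}\gtrsim hn^{5\eta/2}$. Apply Proposition 1 and (26).

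For (b), the constrained BIC is at most the unconstrained BIC if and only if

$$n\log(\mathrm{SSE}_c/\mathrm{SSE}_u)\le d\log n. \tag{30}$$

Recall that $\mathrm{SSE}_u/n\to1$ in probability. If $f$ is not nondecreasing, then $\mathrm{SSE}_c-\mathrm{SSE}_u\gtrsim n$ with probability tending to one, whereas $d\log n=o(n)$. So (30) fails.

Now let $f$ be nondecreasing. The left side of (30) is at most $(n/\mathrm{SSE}_u)(\mathrm{SSE}_c-\mathrm{SSE}_u)$. If $f'>0$, the scores are tied with probability tending to one. If $f'$ has a degenerate zero, Proposition 1 gives $\mathrm{SSE}_c-\mathrm{SSE}_u\le2d$ with probability tending to one, and (30) follows.

In the remaining case, the derivation of (28) and (29) applies with $\phi_n=0$, $u^\dagger=0$ and $\ell=S=1$. With (6), it gives $\mathrm{SSE}_c-\mathrm{SSE}_u=O_p(1)$. If no constraint is active, the scores are tied. Otherwise $d\ge\operatorname{tr}R^2\gtrsim1$ by Lemma 2. Hence (30) holds with probability tending to one. ■
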